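# Generic Joint Recovery of Source, Diffusion and Unmeasured Uniform Wind Fluctuations from $d+1$ Point Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source inversion for the advection-diffusion equation (ADE) is often attempted when the velocity and diffusion are also unknown and the only data are concentration records at a few points. We determine how many records are needed in dimension $d\ge2$ when the initial concentration is zero and the velocity is $b(x)+V(t)$, with neither term measured. For a Baire-generic wind $V$ of class $C^k$, we prove that $d+1$ affinely independent sensors, observed for an arbitrarily short time, determine the velocity, the smooth diffusion matrix $D(x)$, the smooth source $f(x)$ and the domain. The source must satisfy a linear independence condition, which holds for every nonzero square-integrable source in the whole space and for generic sources in bounded domains. Within real-analytic media, the same conclusion holds almost surely for an Ornstein–Uhlenbeck wind. The number $d+1$ is optimal. The main step is a rigidity theorem, proved by differential algebra, which shows that an error in the wind cannot compensate for an error in the medium near the sensors. For generic winds we deduce conditional stability, with a non-explicit modulus, and an error estimate for physics-informed neural networks (PINNs) in compact parameter classes.

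**Keywords:** source inversion, joint recovery, point sensors, unknown wind, differential algebra.

## 1 Introduction

Atmospheric dispersion models relate emissions to concentrations through an ADE whose coefficients are rarely known. Anague, Hosseini, Karambal and Ngnotchouye [1] use PINNs to estimate the source, the velocity and the diffusion together from a few time series. Their error analysis assumes known coefficients, and their experiments with variable coefficients also use velocity measurements. They leave conditional stability of the joint problem open, and they caution that sparse concentration data alone might not identify the unknowns at all.

In this article we answer the identifiability question for

$$\partial_tu+\big(b(x)+V(t)\big)\cdot\nabla u-\nabla\cdot\big(D(x)\nabla u\big)=f(x),\qquad u(\cdot,0)=0. \tag{1}$$

The two-dimensional models of [1] have this form, with $b=0$ and scalar $D$. The data are the records $u(x_j,t)$, $0\le t\le T$, at finitely many points $x_j$.

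There are two obstacles. The data are functions of one variable, while $D,b,f$ are functions of $d$ variables. Moreover, a wrong medium may be paired with a wrong wind chosen to hide the discrepancy. We show that such a wind can fool $d$ sensors, and that generically it cannot fool one more.

### 1.1 Main contributions

- We prove that $d+1$ affinely independent sensors determine the domain, $D$, $f$ and $b+V$, provided that the true source satisfies the independence condition (S) below. This holds for generic $C^k$ winds among smooth media, and almost surely for Ornstein–Uhlenbeck winds among analytic media (Theorem 1).
- We show that $d$ sensors are insufficient. For a short time, arbitrary coefficients $D,b$ can reproduce their records under a suitable continuous wind (Theorem 2).
- Under (S) and for the same winds, we prove that any model with the same $d+1$ records agrees with the true one to infinite order at the sensors, up to a linear change of variables (Theorem 3). This is the main new argument.
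- For generic winds we obtain conditional stability and a PINN error estimate on compact parameter classes, with a non-explicit modulus (Corollary 1).

### 1.2 Related work

Joint calibration and source inversion with finitely many parameters was studied in [2], and identifiability within a prescribed source basis in [3]. The closest results with point sensors are those on pointwise overdetermination [4, 5]. They recover time-dependent coefficients when the spatial structure is known. The proof of Theorem 2(i) uses their method of differentiating the data and solving a Volterra equation.

Uniqueness from one passive measurement is known for a convection coefficient and an initial state in one dimension [6]. In higher dimensions, [7] recovers a potential and an initial state from data on an open set, under geometric and spectral conditions. The work [8] uses boundary data under structural conditions. Other joint recovery results use a designed boundary input [9] or a family of lateral Cauchy data [10]. We know of no earlier multidimensional result that recovers a spatially varying medium and an unmeasured time-dependent velocity from finitely many point records.

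Several of our tools come from control theory. That one generic *known* input can replace all inputs goes back to Sussmann [11]; see also [9, 12]. Separating the terms of an identity by the roughness of a signal is the principle behind [13]. Differential ideals and modules of one-forms are standard for finite-dimensional systems [14, 15], as are limits of short, strong controls [16].

### 1.3 Outline

Section 2 sets up the problem and Section 3 states the identifiability results. Section 4 describes how the unknown wind is eliminated, Section 5 treats stability, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem setup

In this section we fix the class of models and record the properties of the forward problem that we need.

### 2.1 Models and measurements

Let $d\ge2$. A *model* is a tuple $\mathfrak m=(\Omega,\Gamma,D,b,f)$ such that:

- $\Omega$ is $\mathbb R^d$ or a bounded connected Lipschitz domain, and $\Gamma\subset\partial\Omega$ is closed;
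- $D,b,f$ are real and smooth in $\Omega$, and are bounded together with each derivative;
- $D$ is symmetric and uniformly positive definite, and $f\in L^2(\Omega)$.

The model is *analytic* if $D,b,f$ are real-analytic in $\Omega$. We write $A=\nabla\cdot(D\nabla)-b\cdot\nabla$.

A *wind* is a continuous function of time with values in $\mathbb R^d$. For a wind $W$, let $u_W$ be the variational solution of (1), with $V$ replaced by $W$, subject to

$$u=0\ \text{ on }\Gamma,\qquad n\cdot D\nabla u=0\ \text{ on }\partial\Omega\setminus\Gamma .$$

Primes always refer to a second model and wind, and dots denote time derivatives. We put $u=u_V$ and $u'=u'_{V'}$. The pairs $(\mathfrak m,V)$ and $(\mathfrak m',V')$ *have the same records* if the sensors $x_j$ lie in $\Omega\cap\Omega'$ and $u(x_j,t)=u'(x_j,t)$ for all $j$ and $0\le t\le T$.

An *Ornstein–Uhlenbeck wind* is the stationary solution of $dV=-\kappa(V-\bar V)\,dt+\Sigma\,dB$, where $\kappa>0$, $\Sigma$ is invertible and $B$ is a Brownian motion. The matrix $\Sigma$ may be arbitrarily small.

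### 2.2 The condition on the source

Let $x_0,\dots,x_d\in\Omega$ be distinct, and let $U$ be the component of $\bigcap_j(\Omega-x_j)$ containing $0$. We assume the following of the true model only.

**(S)** The functions $a\mapsto\partial^\alpha f(x_j+a)$, for $0\le j\le d$ and $\alpha\in\mathbb N^d$, are linearly independent on $U$.

**Lemma 1.** *Condition (S) holds in each of the following cases:*

1. *$\Omega=\mathbb R^d$ and $f\neq0$.*
2. *$f$ is the restriction of a nonzero real-analytic function in $L^2(\mathbb R^d)$, such as a Gaussian mixture.*
3. *$f\neq0$ has compact support and $\operatorname{supp}f-x_j\subset U$ for all $j$.*

*For bounded $\Omega$, it also holds for a residual set of $f\in C^\infty(\overline\Omega)$.*

*Proof.* In all three cases, a relation $\sum_j(P_j(\partial)f)(x_j+a)=0$ on $U$ extends to $\mathbb R^d$. Hence $\sum_jP_j(i\xi)e^{i\xi\cdot x_j}$ vanishes on a set of positive measure, which forces every $P_j$ to be zero.

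For the last claim, take finitely many of the functions in (S). Their Gram determinant in $L^2(U)$ is a continuous polynomial in $f$ which is nonzero at a Gaussian. It is therefore nonzero on a dense open set. ∎

In particular, the source may vanish near every sensor.

### 2.3 The forward problem

**Lemma 2.** *Fix a model, a point $x\in\Omega$ and a multi-index $\alpha$.*

*(a) We have $|u_W(\cdot,t)|\le t\|f\|_\infty$. The solution is smooth in space, and $\partial^\alpha u_W$ is $C^1$ in time. Uniformly for bounded sets of winds, $\partial^\alpha u_W(x,t)=t\,\partial^\alpha f(x)+O(t^2)$ as $t\to0$.*

*(b) For bounded sets of winds and times,*
$$|\partial^\alpha(u_W-u_Z)(x,t)|\le Ct^{3/2}\sup_{[0,t]}|W-Z|.$$
*The map $s\mapsto\partial^\alpha u_{W+sZ}(x,t)$ is real-analytic on $\mathbb R$.*

*(c) If $W$ agrees on $[t_0,\infty)$ with an entire function, then $s\mapsto\partial^\alpha u_W(x,t_0+s)$ extends holomorphically to $|\arg s|<\pi/4$. The extension is bounded on bounded parts of this sector.*

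*(d) If the model is analytic, then $u_W(\cdot,t)$ is real-analytic in $\Omega$.*

The next lemma says that a short, strong gust carries the concentration along a prescribed path.

**Lemma 3.** *Let $\gamma\in C^1([0,\Lambda];\Omega)$. Let $W_\tau$ be winds which agree with a fixed wind $W$ on $[0,t_0)$, and suppose that $\tau W_\tau(t_0+\tau s)\to\dot\gamma(s)$ uniformly on $[0,\Lambda]$ as $\tau\downarrow0$. If $y_\tau\to\gamma(\Lambda)$, then*
$$\partial^\alpha u_{W_\tau}(y_\tau,t_0+\tau\Lambda)\to\partial^\alpha u_W(\gamma(0),t_0).$$
*If $t_0=0$, then moreover*
$$\tau^{-1}\partial^\alpha u_{W_\tau}(y_\tau,\tau\Lambda)\to\int_0^\Lambda\partial^\alpha f(\gamma(s))\,ds.$$

*Proof of Lemmas 2 and 3.* See Appendix A. ∎

## 3 Joint identifiability from concentration data

We now state the main result. A set is *residual* if it contains a countable intersection of dense open sets.

**Theorem 1.** *Let $\mathfrak m$ be a model, let $x_0,\dots,x_d\in\Omega$ be affinely independent, and assume (S). Let $T>0$.*

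*(i) For every integer $k\ge0$ there is a residual set $\mathcal G\subset C^k([0,T];\mathbb R^d)$ with the following property. If $V\in\mathcal G$, and a model $\mathfrak m'$ with a wind $V'\in C^k$ has the same records as $(\mathfrak m,V)$, then*
$$\Omega'=\Omega,\qquad D'=D,\qquad f'=f,\qquad b'+V'=b+V\ \text{ on }\Omega\times[0,T]. \tag{2}$$

*(ii) Suppose that $\mathfrak m$ is analytic and $V$ is an Ornstein–Uhlenbeck wind. With probability one, (2) holds for every analytic model $\mathfrak m'$ and every continuous wind $V'$ with the same records.*

*Proof.* See Appendix D. ∎

The exceptional set of winds may depend on $\mathfrak m$ and the sensors, but not on $(\mathfrak m',V')$. Thus the competing pair may be chosen after the data are seen, as it is in any fitting procedure.

Fewer sensors are not enough, whatever the true model is.

**Theorem 2.** *(i) Let $\mathfrak m,\mathfrak m'$ be models and $x_1,\dots,x_d\in\Omega\cap\Omega'$. Suppose that $f'(x_j)=f(x_j)$ for all $j$ and that the vectors $\nabla f'(x_j)$ are linearly independent. For every $R$ there is $T_0>0$ such that each wind $V$ with $|V|\le R$ admits a continuous wind $V'$ giving the same $d$ records on $[0,T_0]$.*

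*(ii) Suppose that $\Omega=\mathbb R^d$, $f\ne0$, and all sensors lie in a hyperplane. Then for every $T$ and $V\in C^k$ there is a pair $(\mathfrak m',V')$ with the same records, $V'\in C^k$ and $f'\neq f$.*

*Proof.* See Appendix E. ∎

Consequently, for a nonzero source in the whole space and a generic wind, a finite set of sensors identifies the model if and only if it is not contained in a hyperplane.

Some winds must be excluded in Theorem 1. Take $\Omega=\mathbb R^d$, $D=I$ and $b=V=0$. Choose a nonzero bounded $\hat f$, supported in an annulus, such that $\hat f(\xi)e^{i\xi\cdot x_j}$ has mean zero on every sphere $|\xi|=r$ for every $j$. The real and imaginary parts of $f$ then give zero records.

## 4 Eliminating the unknown wind

In this section we isolate three properties of the wind and state the rigidity theorem behind Theorem 1. Put
$$p_{j,\alpha}(t)=\partial^\alpha u(x_j,t).$$
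For $V\in C^k$, let $V_{t_0}(s)$ be the Taylor polynomial of degree $k$ of $V(t_0+s)$ at $s=0$. Intervals are always nonempty and open.

**(F)** No nonzero real polynomial in the functions $p_{j,\alpha}$ vanishes on a subinterval of $(0,T)$.

**(R)** If $\rho+\beta\cdot V=0$ on an interval, with $\rho$ and $\beta$ of class $C^{k+1}$, then $\beta=0$ and $\rho=0$ there.

**(U)** For every rational $t_0\in(0,T)$ and every vector polynomial $\pi(s)=O(s^{k+1})$ with rational coefficients, there are arbitrarily small $\tau>0$ such that
$$\max_{0\le s\le\tau}|V(t_0+s)-V_{t_0}(s)-\pi(s)|<\exp(-e^{1/\tau}).$$

**Proposition 1.** *Assume (S). Properties (F), (R) and (U) hold on a residual subset of $C^k([0,T];\mathbb R^d)$. An Ornstein–Uhlenbeck wind almost surely has (F), and (R) with $k=0$.*

*Proof.* See Appendix B. ∎

We write $\simeq$ for equality of Taylor series at $z=0$.

**Theorem 3.** *Let $V,V'\in C^k$, and suppose that $(\mathfrak m,V)$ has (F) and (R). Suppose that $(\mathfrak m',V')$ has the same records at $x_0,\dots,x_d$. Then every subinterval of $(0,T)$ contains an interval $J$ with the following properties.*

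*For $t\in J$, the vectors $\nabla u(x_j,t)$ span $\mathbb R^d$. There is an entire, everywhere invertible matrix function $M(t)$, real for real $t$, such that for $t\in J$ and every $j$,*
$$\begin{aligned}
u'(x_j+Mz,t)&\simeq u(x_j+z,t),\\
f'(x_j+Mz)&\simeq f(x_j+z),\\
D'(x_j+Mz)&\simeq M\,D(x_j+z)\,M^\top,\\
b'(x_j+Mz)+V'&\simeq M\big(b(x_j+z)+V\big)+\dot Mz .
\end{aligned} \tag{3}$$

*Proof.* See Appendix C. ∎

The idea is as follows. The records at $d$ sensors express $V'$ in terms of $V$ and the derivatives of both solutions. Property (R) then shows that the two solutions are related at all sensors by one common formal change of variables. Linearizing this relation gives $d+1$ equations, in which the change of variables contributes $d$ unknowns. One equation therefore survives their elimination. It can hold only if two diffusion symbols coincide, and this forces the change of variables to be linear.

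## 5 Conditional stability and error estimate for PINNs

Let $\Omega$ be bounded and $\Gamma=\emptyset$, which is the Neumann case analyzed in [1]. Let $(\mathfrak m,V)$ be as in Theorem 1(i), with $V\in\mathcal G$.

Fix positive constants $c,C_0,C_1,\dots$ and a compact set $\mathcal V\subset C^k([0,T];\mathbb R^d)$. Let $\mathcal K$ consist of the pairs $(\mathfrak m',V')$ with the same domain and boundary condition such that $D'\ge cI$, $\|(D',b',f')\|_{C^n}\le C_n$ for all $n$, and $V'\in\mathcal V$. Put
$$\mathcal E=\|f'-f\|_\infty+\|D'-D\|_\infty+\|(b'+V')-(b+V)\|_\infty .$$

Suppose that measurements $z_{ij}$ satisfy $|z_{ij}-u(x_j,t_i)|\le\delta$, and that every point of $[0,T]$ is within $h$ of some $t_i$. For a network $u^*$, smooth on $\overline\Omega\times[0,T]$, define
$$\begin{aligned}
\mathcal L={}&\|\partial_tu^*+V'\cdot\nabla u^*-A'u^*-f'\|_\infty+\|n\cdot D'\nabla u^*\|_{L^2(\partial\Omega\times(0,T))}\\
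&+\|u^*(\cdot,0)\|_\infty+\max_{i,j}|u^*(x_j,t_i)-z_{ij}|.
\end{aligned}$$

**Corollary 1.** *There are a constant $C$ and a nondecreasing function $\varpi$ with $\varpi(0+)=0$, depending on $\mathfrak m,V,\mathcal K$ and the sensors, such that every pair in $\mathcal K$ satisfies*
$$\mathcal E\le\varpi\Big(\max_j\|(u'-u)(x_j,\cdot)\|_\infty\Big)\le\varpi\big(C(\mathcal L+\delta+h)\big).$$

*Proof.* The set $\mathcal K$ is compact in $C^\infty\times C^k$. The records depend continuously on the pair, by the energy estimate and the interior estimate (4) of Appendix A. By Theorem 1, $\mathcal E=0$ when the records agree. Hence the supremum $\varpi(\varepsilon)$ of $\mathcal E$ over pairs with misfit at most $\varepsilon$, taken to be zero if there are none, tends to zero with $\varepsilon$.

The energy estimate and the local boundedness estimate [17, Ch. III, §8] give $|(u^*-u')(x_j,t)|\le C\mathcal L$. The records of $u$ and $u'$ are uniformly Lipschitz in time. The second inequality follows. ∎

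## 6 Conclusion

For velocities $b(x)+V(t)$ with generic $V$, and sources satisfying (S), concentration data alone identify the source, the diffusion and the velocity. Three sensors suffice in the plane and four in space, and these numbers cannot be lowered.

Several questions remain. We obtain no rate for $\varpi$, and the almost sure result is restricted to analytic media. Fluctuations with a spatial profile, such as the height-dependent wind in the three-dimensional experiment of [1], are not covered. Neither is the planar test source of [1], which satisfies $\partial_1\partial_2f=0$ and therefore violates (S).

## Appendix A Proof of Lemmas 2 and 3

We use the standard interior energy estimate. Let $v$ be a weak solution of
$$\partial_tv=\nabla\cdot(a\nabla v)+\beta\cdot\nabla v+g\quad\text{on }B\times(0,\tau),$$
where $B$ is a ball. Suppose that the coefficients, which may be complex, have bounded spatial derivatives and satisfy $\operatorname{Re}(a\zeta\cdot\bar\zeta)\ge c|\zeta|^2$. Then on any ball $B_0\Subset B$,

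$$\sup_t\|v\|_{H^n(B_0)}\le C_n\Big(\sup_t\|v\|_{L^2(B)}+\|v(0)\|_{H^n(B)}+\int_0^\tau\|g\|_{H^n(B)}\,dt\Big). \tag{4}$$

This follows by induction on $n$, using cutoffs and spatial difference quotients. No time regularity of the coefficients is needed, and $C_n$ is uniform for bounded $\tau$.

*Proof of Lemma 2.* Testing with $(\pm u_W-t\|f\|_\infty)_+$ gives the bound in (a). By (4), all spatial derivatives are locally $O(t)$. The remaining claims in (a) follow from the equation.

The energy estimate gives $\|\nabla u_Z\|_{L^2(\Omega\times(0,t))}\le Ct$. The difference $u_W-u_Z$ has source $(Z-W)\cdot\nabla u_Z$. The norms of this source in $L^1(0,t;L^2(\Omega))$ and $L^1(0,t;H^n(B))$ are at most $Ct^{3/2}\sup|W-Z|$. The energy estimate and (4) now give the inequality in (b).

For the analyticity statements we introduce parameters, as in [18]. The variational problem is an isomorphism between fixed Banach spaces. Hence, if its coefficients and source depend holomorphically on a parameter and remain strongly elliptic, the solution is holomorphic with values in $C([0,T];L^2)$. By (4) it is locally bounded in $H^n(B_0)$, and therefore holomorphic there too. We apply this three times.

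For (b), use the wind $W+sZ$ with $s\in\mathbb C$.

For (c), use the problem
$$\partial_rv=s\big(Av-W(t_0+sr)\cdot\nabla v+f\big),\qquad v(0)=u_W(t_0),\qquad 0\le r\le1.$$
For $s>0$ we have $v(1)=u_W(t_0+s)$. After rescaling time by $|s|$, the energy estimate and (4) are uniform on bounded parts of the sector.

For (d), use $u_W(y+\chi(y)\xi,t)$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ near $x$. For small real $\xi$, this function of $(y,t)$ solves a problem with unchanged boundary and initial conditions. Its coefficients and source extend holomorphically to small complex $\xi$. ∎

*Proof of Lemma 3.* Put $\gamma_\tau(t)=y_\tau-\int_t^{t_0+\tau\Lambda}W_\tau$. Then $\gamma_\tau(t_0+\tau s)\to\gamma(s)$ uniformly. For $z$ in a fixed small ball, the function $v(z,t)=u_{W_\tau}(\gamma_\tau(t)+z,t)$ satisfies
$$\partial_tv=\nabla\cdot\big(D(\gamma_\tau+z)\nabla v\big)-b(\gamma_\tau+z)\cdot\nabla v+f(\gamma_\tau+z).$$
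The large wind has disappeared from this equation. By the maximum bound in Lemma 2(a) and by (4), all spatial derivatives of $v$ are bounded near $z=0$, uniformly in $\tau$. They are $O(\tau)$ if $t_0=0$. Applying $\partial_z^\alpha$ and integrating over $[t_0,t_0+\tau\Lambda]$ gives both limits. ∎

## Appendix B Proof of Proposition 1

**Property (F).** Fix $N$ and an interval $J\subset(0,T)$ with rational endpoints. Let $p_W(t)\in\mathbb R^n$ list the derivatives $\partial^\alpha u_W(x_j,t)$ with $|\alpha|\le N$, and let $\mathbf f(a)$ list the corresponding $\partial^\alpha f(x_j+a)$. Let $q_1,\dots,q_K$ be a basis of the polynomials of degree at most $N$ on $\mathbb R^n$.

Call points $w_1,\dots,w_K$ *unisolvent* if $\det[q_i(w_l)]\neq0$. This condition is open and invariant under a common dilation.

By (S), there are $a_1,\dots,a_n\in U$ such that the $\mathbf f(a_i)$ form a basis. Let $\mathcal C$ be the open cone of their positive combinations. Starting from $w_0=0$, choose unisolvent points with $w_l\in w_{l-1}+\mathcal C$. This is possible inductively, because a nonzero polynomial vanishing at $w_1,\dots,w_{l-1}$ cannot vanish on the open set $w_{l-1}+\mathcal C$.

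Next choose a smooth path $\xi$ in $U$ that visits $0$ at times $s_1<\dots<s_K$. Before the $l$-th visit, it rests at each $a_i$ for the time given by the coefficient of $\mathbf f(a_i)$ in $w_l-w_{l-1}$. If it moves fast enough between rests, the integrals $\int_0^{s_l}\mathbf f(\xi(s))\,ds$ are close to $w_l$, and hence unisolvent.

Apply Lemma 3 to the paths $x_j+\xi$, with $W_\tau(t)=\tau^{-1}\dot\xi(t/\tau)$. For small $\tau$, the points $p_{W_\tau}(\tau s_l)$ are unisolvent. By Lemma 2(b), this remains true when $W_\tau$ is replaced by a nearby polynomial wind $W$.

By Lemma 2(c), $p_W$ is analytic on $(0,\infty)$. The functions $q_i\circ p_W$ are therefore linearly independent on $J$. So there are $t_1,\dots,t_K\in J$ such that
$$\Phi(V)=\det[q_i(p_V(t_l))]$$
is nonzero at $V=W$. The functional $\Phi$ is continuous on $C([0,T];\mathbb R^d)$ and analytic on lines. Hence $\{\Phi\ne0\}$ is open and dense in every $C^k$, including $k=0$.

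For the Ornstein–Uhlenbeck law $\mu$, cover $\{\Phi=0\}$ by the countably many sets
$$Z_h=\{V:\Phi(V)=0\ne\Phi(V+h)\},$$
where $h$ runs over polynomials with rational coefficients. Each $Z_h$ meets every line parallel to $h$ in a countable set. Fubini's theorem gives $\mu(Z_h+sh)=0$ for almost every $s$, and the Cameron–Martin theorem then gives $\mu(Z_h)=0$.

Intersecting over $N$ and $J$ proves both claims about (F).

**Property (U).** Fix $t_0$, $\pi$ and an integer $n$. The winds satisfying the inequality in (U) for some $\tau<\min(1/n,T-t_0)$ form an open set. To see that it is dense, replace $V(t_0+s)$ by
$$V(t_0+s)+\chi(s/\tau)\big(V_{t_0}(s)+\pi(s)-V(t_0+s)\big),$$
where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ on $[-1,1]$. The bracket and its first $k$ derivatives vanish at $s=0$. So the change tends to zero in $C^k$ with $\tau$, and it leaves $V_{t_0}$ unchanged. A countable intersection gives (U).

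**Property (R).** Assume (U), and let $\rho+\beta\cdot V=0$ near a rational time $t_0$. The function
$$\rho(t_0+s)+\beta(t_0+s)\cdot V_{t_0}(s)$$
is $C^{k+1}$ and $o(s^k)$. Its quotient by $s^{k+1}$ therefore has a limit as $s\downarrow0$. By (U) with $\pi=s^{k+1}e$, this limit equals $-\beta(t_0)\cdot e$ for every $e\in\mathbb Q^d$. Hence $\beta(t_0)=0$, and (R) follows by continuity.

An Ornstein–Uhlenbeck path almost surely has quadratic variation $t\,\Sigma\Sigma^\top$ along dyadic partitions. Fix such a path. For any $\beta\in C^1$, the quadratic variation of $\beta\cdot V$ is $\int|\Sigma^\top\beta|^2dt$, whereas that of a $C^1$ function is zero. This proves (R) with $k=0$. ∎

## Appendix C Proof of Theorem 3

### Step 1: solving for the second wind

Put $p'_{j,\alpha}=\partial^\alpha u'(x_j,\cdot)$. By the equations, all $p_{j,\alpha}$ and $p'_{j,\alpha}$ are $C^{k+1}$. Let $G$ be the $(d+1)\times d$ matrix with rows $\nabla u(x_j,t)$, and let $g$ have entries $(Au+f)(x_j,t)$. Define $G',g'$ in the same way. Differentiating the records gives
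$$g-GV=g'-G'V'.$$

By (F), any interval contains an interval $J$ on which $G$ has rank $d$ and $G'$ has constant rank. The orthogonal projection $\Pi$ onto $(\operatorname{range}G')^\perp$ is then $C^{k+1}$, and $\Pi(g-g')-\Pi GV=0$. By (R), $\Pi G=0$. Hence $G'$ also has rank $d$.

After shrinking $J$ and relabeling the sensors, the rows $1,\dots,d$ of $G'$ are independent on $J$. Denote restriction to these rows by a subscript $\flat$. Then
$$V'=MV+c,\qquad M=(G'_\flat)^{-1}G_\flat,\qquad c=(G'_\flat)^{-1}(g'_\flat-g_\flat). \tag{5}$$

### Step 2: passing to a differential field

Regard $p_{j,\alpha}$ and $p'_{j,\alpha}$ as indeterminates, and put $\mathcal P=\mathbb R[p,p'][1/\det G'_\flat]$. The entries of $M$ and $c$ belong to $\mathcal P$. Define the formal series
$$H_j(z)=\sum_\alpha p_{j,\alpha}\frac{z^\alpha}{\alpha!},\qquad H'_j(z)=\sum_\alpha p'_{j,\alpha}\frac{z^\alpha}{\alpha!}.$$
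Let $D_j,b_j,f_j$ be the Taylor series of $D,b,f$ at $x_j$, and put $A_j=\nabla\cdot(D_j\nabla)-b_j\cdot\nabla$. We use the same notation with primes.

Derivations act on series coefficient by coefficient. Define $\mathbb R$-derivations $X_1,\dots,X_d,Y$ of $\mathcal P$ by
$$\begin{aligned}
X_lH_j&=\partial_lH_j,& YH_j&=A_jH_j+f_j,\\
X_lH'_j&=(Me_l)\cdot\nabla H'_j,\qquad& YH'_j&=A'_jH'_j+f'_j-c\cdot\nabla H'_j .
\end{aligned}$$
Each $P\in\mathcal P$ evaluates to a $C^{k+1}$ function on $J$. By the two equations and (5),
$$\dot P=YP-\sum_lV_l\,X_lP. \tag{6}$$

Let $\mathfrak a$ be the ideal of elements that vanish on $J$. It is radical and contains every $p_{j,0}-p'_{j,0}$. By (6) and (R), it is stable under $X_l$ and $Y$.

Suppose that $P\notin\mathfrak a$. By (F), the multiplicative set $\{qP^n:0\ne q\in\mathbb R[p],\ n\ge0\}$ does not meet $\mathfrak a$. So it misses some prime $\mathfrak p$ that is minimal over $\mathfrak a$.

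This prime is stable under each of our derivations $X$. Indeed, since $\mathfrak a$ is radical and $\mathfrak p$ is minimal, for $a\in\mathfrak p$ there is $s\notin\mathfrak p$ with $as\in\mathfrak a$. Then $s^2Xa=sX(as)-as\,Xs\in\mathfrak a$, so $Xa\in\mathfrak p$.

The fraction field $\mathbb F$ of $\mathcal P/\mathfrak p$ therefore carries $X_l$ and $Y$. In it, $P\neq0$, and

$$\text{the }p_{j,\alpha}\text{ are algebraically independent over }\mathbb R,\qquad H_j(0)=H_j'(0)\ \text{ for all }j. \tag{7}$$

Consequently, an element of $\mathcal P$ vanishes on $J$ as soon as it vanishes in every field obtained in this way. We fix one such field and put $\mathcal A=\mathbb F[[z]]$. The matrix $M$ is invertible over $\mathbb F$ by (7).

### Step 3: a common change of variables

We have $[X_m,X_l]H_j=0$ and
$$[X_m,X_l]H'_j=\big(X_m(Me_l)-X_l(Me_m)\big)\cdot\nabla H'_j .$$
Set $z=0$ and use (7) and the invertibility of $G'_\flat$. This gives $X_m(Me_l)=X_l(Me_m)$, so the $X_l$ commute on $\mathbb F$. Hence
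$$E(a)=\sum_\alpha (X^\alpha a)\frac{z^\alpha}{\alpha!}$$
defines an $\mathbb R$-algebra homomorphism $E:\mathbb F\to\mathcal A$ with $EX_l=\partial_lE$. The same symmetry shows that $E(M)$ is the Jacobian matrix $\nabla\varphi$ of a formal map $\varphi$ with $\varphi(0)=0$. This map is invertible.

The families $E(p'_{j,\alpha})$ and $(\partial^\alpha H'_j)\circ\varphi$ have the same constant terms. Both solve the system $\partial_lZ_\alpha=\sum_m(\partial_l\varphi_m)Z_{\alpha+e_m}$. By induction on the degree, they coincide. Since $E(p_{j,0})=H_j$, we obtain
$$H_j=H'_j\circ\varphi,\qquad 0\le j\le d. \tag{8}$$

### Step 4: two diffusion symbols coincide

Let $\mathcal R=\mathcal A[\partial_1,\dots,\partial_d]$ be the ring of differential operators, and let $\sigma(R)\in\mathcal A[\zeta]$ denote the principal symbol. The associated graded ring $\mathcal A[\zeta]$ is a Noetherian domain, and so $\mathcal R$ is one too. A Noetherian domain satisfies the Ore condition [19, §§1.6, 2.1]:

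$$\text{for }R,S\in\mathcal R\text{ with }R\ne0,\text{ there are }P\ne0\text{ and }Q\text{ in }\mathcal R\text{ with }PS=QR. \tag{9}$$

Define second-order operators $\tilde A_j\in\mathcal R$ by
$$\tilde A_j(Z\circ\varphi)=(A'_jZ)\circ\varphi+(Y\varphi-c)\cdot(\nabla Z)\circ\varphi,\qquad Z\in\mathcal A .$$
We claim that
$$\sigma(A_0)=\sigma(\tilde A_i)\quad\text{for some }i. \tag{10}$$

*Forms.* Call a map from the $\mathbb R$-derivations $\delta$ of $\mathbb F$ into $\mathcal A$ a *form*. The forms are a left $\mathcal R$-module. For $Z\in\mathcal A$ and a form $\omega$, put
$$(\mathrm dZ)(\delta)=\delta Z,\qquad (L\omega)(\delta)=Y(\omega(\delta))-\omega([Y,\delta]).$$
Then
$$L\,\mathrm dZ=\mathrm d(YZ),\qquad L(R\omega)=(YR)\,\omega+R\,L\omega,$$
where $YR$ is obtained by applying $Y$ to the coefficients of $R$.

Let $\mathcal N$ be the submodule generated by the forms $\mathrm da$ with $a\in\mathbb F$. It is stable under $L$. Since $\partial_1\,\mathrm da=0$, repeated use of (9) shows that every element of $\mathcal N$ is annihilated by a nonzero operator.

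Now define
$$\omega_j(\delta)=\delta H_j,\qquad \omega'_j(\delta)=(\delta H'_j)\circ\varphi .$$
The forms $\omega_j$ are independent modulo $\mathcal N$:
$$\sum_jR_j\omega_j\in\mathcal N\quad\Longrightarrow\quad R_0=\dots=R_d=0. \tag{11}$$
Indeed, $\sum_jPR_j\omega_j=0$ for some $P\ne0$. In characteristic zero, a derivation can be prescribed freely on algebraically independent elements. By (7), we may thus choose $\delta$ with $\delta H_j=z^\alpha$ and $\delta H_i=0$ for $i\neq j$. So $PR_j$ annihilates all monomials, and $R_j=0$.

*Evolution of the forms.* The series $D_j,b_j,f_j$ and their primed versions have real coefficients, so every $\delta$ annihilates them. Hence $L\omega_j=A_j\omega_j$. The chain rule gives
$$(L\omega'_j)(\delta)=(\delta YH'_j)\circ\varphi+Y\varphi\cdot(\nabla\delta H'_j)\circ\varphi
=\tilde A_j\big(\omega'_j(\delta)\big)-\delta c\cdot(\nabla H'_j)\circ\varphi .$$
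Thus $L\omega'_j\equiv\tilde A_j\omega'_j$ modulo $\mathcal N$.

*Use of the extra sensor.* Applying $\delta$ to (8) gives
$$\omega_j(\delta)=\omega'_j(\delta)+\delta\varphi\cdot(\nabla H'_j)\circ\varphi.$$
Since $G'_\flat$ is invertible, there are $\nu_0,\dots,\nu_d\in\mathcal A$ with $\nu_0=1$ and $\sum_j\nu_j\,(\nabla H'_j)\circ\varphi=0$. Therefore $\sum_j\nu_j\omega_j=\sum_j\nu_j\omega'_j$. In particular, there is a relation
$$\sum_jR_j\omega_j\equiv\sum_iR'_i\omega'_i\pmod{\mathcal N},\qquad R_0\ne0. \tag{12}$$

*Elimination.* Choose a relation (12) with as few nonzero $R'_i$ as possible. By (11), some $R'_i$ is nonzero. By (9), there are $P\ne0$ and $Q$ with
$$P(YR'_i+R'_i\tilde A_i)=QR'_i .$$
The order of $YR'_i$ is at most that of $R'_i$, so $\sigma(Q)=\sigma(P)\sigma(\tilde A_i)$.

Apply $PL-Q$ to (12). The term in $\omega'_i$ disappears, and no new primed form appears. The coefficient of $\omega_0$ becomes $P(YR_0+R_0A_0)-QR_0$, and by minimality it must be zero. Its part of order $\operatorname{ord}P+\operatorname{ord}R_0+2$ has symbol
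$$\sigma(P)\,\sigma(R_0)\,\big(\sigma(A_0)-\sigma(\tilde A_i)\big).$$
This proves (10).

### Step 5: the change of variables is linear

At $z=0$, identity (10) reads $MD(x_0)M^\top=D'(x_i)$. Apply $E$, which fixes real numbers. We obtain $\nabla\varphi\,D(x_0)\,\nabla\varphi^\top=D'(x_i)$, or equivalently
$$\nabla\varphi^\top D'(x_i)^{-1}\nabla\varphi=D(x_0)^{-1}.$$
Differentiating shows that $\partial_r\partial_l\varphi\cdot D'(x_i)^{-1}\partial_m\varphi$ is antisymmetric in $(l,m)$. It is also symmetric in $(r,l)$, and hence zero. Thus
$$\varphi(z)=Mz,\qquad X_lM=0 . \tag{13}$$

### Step 6: the coefficients agree

Applying $Y$ to (8) gives
$$(A_j-\tilde A_j)H_j=f'_j(Mz)-f_j(z), \tag{14}$$
where now
$$\tilde A_j=\nabla\cdot\big(M^{-1}D'_j(Mz)M^{-\top}\nabla\big)-M^{-1}\big(b'_j(Mz)+c-(YM)z\big)\cdot\nabla .$$

Let $a_1,\dots,a_r$ be the entries of $M$, $YM$ and $c$. Every Taylor coefficient of $A_j-\tilde A_j$, and of the right side of (14), is a rational function of these finitely many elements. Applying $\mathrm d$ to (14) therefore gives
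$$(A_j-\tilde A_j)\,\omega_j=\sum_{l=1}^rZ_l\,\mathrm da_l\in\mathcal N$$
for some $Z_l\in\mathcal A$. By (11), $A_j=\tilde A_j$. Together with (14), this yields
$$f'_j(Mz)=f_j(z),\qquad D'_j(Mz)=MD_j(z)M^\top,\qquad b'_j(Mz)+c=Mb_j(z)+(YM)z .$$

These identities, together with $H_j(z)=H_j'(Mz)$ and $X_lM=0$, are coefficientwise identities between elements of $\mathcal P$. By Step 2, they hold on $J$. There $\dot M=YM$ by (6), and (5) gives (3).

Finally, the linear term of the last identity gives $\dot M=\nabla b'(x_0)M-M\nabla b(x_0)$. Hence, for $t_0\in J$,
$$M(t)=e^{(t-t_0)\nabla b'(x_0)}\,M(t_0)\,e^{-(t-t_0)\nabla b(x_0)}.$$
This function is entire. It is invertible because $M(t_0)D(x_0)M(t_0)^\top=D'(x_0)$. ∎

## Appendix D Proof of Theorem 1

In case (i), let $\mathcal G$ be the set of winds with (F), (R) and (U). In case (ii), fix a path with (F) and (R). Proposition 1 justifies both choices.

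Suppose that $(\mathfrak m',V')$ has the same records. Take $J$ and $M$ from Theorem 3, and a rational $t_0\in J$. Put
$$S_j(t)x=x_j+M(t)(x-x_j),$$
and let $O_j(t)$ be the component of $\Omega\cap S_j(t)^{-1}\Omega'$ containing $x_j$.

### Step 1: extending the identity away from the sensors

In case (ii), Lemma 2(d) and (3) give, for $t\in J$ and $(W,W')=(V,V')$,
$$u_W(x,t)=u'_{W'}(S_j(t)x,t),\qquad x\in O_j(t). \tag{15}$$

In case (i), call a wind $W$ on $[0,\infty)$ a *continuation* if $W=V$ on $[0,t_0]$. Associate with it the wind $W'$ equal to $V'$ on $[0,t_0]$ and to
$$M(t)\big(W(t)+b(x_0)\big)-b'(x_0)$$
for $t\ge t_0$. By (3), $V$ and $V'$ obey the same formula on $J$. We prove (15) for every continuation and every $t\ge t_0$.

First let $W(t_0+s)=V_{t_0}(s)+\pi(s)$ for $s\ge0$, with $\pi$ as in (U). Put
$$\psi(s)=u_W(x_j,t_0+s)-u'_{W'}(x_j,t_0+s).$$
By Lemma 2(c), $\psi$ is bounded and holomorphic on each truncated sector. By (U), Lemma 2(b) and equality of the records, $|\psi|\le C\exp(-e^{1/\tau})$ on $[0,\tau]$ for arbitrarily small $\tau$.

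Fix $s>0$, and remove the slit $[\tau/2,\tau]$ from a truncated sector containing $s$. By scaling, the harmonic measure of the slit at $2\tau$ is bounded below. A Harnack chain of length $O(\log(1/\tau))$ shows that at $s$ it is at least $\tau^\lambda$, for some fixed $\lambda$ and all small $\tau$. The two-constants theorem gives
$$|\psi(s)|\le C\exp(-\tau^\lambda e^{1/\tau})\to0.$$
These polynomial continuations are locally uniformly dense among all continuations. By Lemma 2(b), the records of $W$ and $W'$ therefore agree for every continuation.

Now fix a continuation $W$, a time $t\ge t_0$ and $x\in O_j(t)$. Choose a smooth path $\gamma:[0,1]\to O_j(t)$ from $x$ to $x_j$ with $\dot\gamma(0)=0$. Modify $W$ after time $t$ so that
$$W_\tau(t+\tau s)=W(t)+\tau^{-1}\dot\gamma(s),\qquad 0\le s\le1. \tag{16}$$
Then $\tau W'_\tau(t+\tau s)\to M(t)\dot\gamma(s)$, which is the velocity of the path $S_j(t)\gamma$ in $\Omega'$. The records agree at time $t+\tau$. Lemma 3, applied to both models, gives (15).

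### Step 2: the domains correspond

We show that $O_j(t_0)=\Omega$. Otherwise there is a point $y\in\Omega\cap\partial O_j(t_0)$, and necessarily $S_j(t_0)y\in\partial\Omega'$. Since $\Omega'$ is Lipschitz, this point has a small neighborhood $N$ such that $N\cap\Omega'$ is connected and $S_j(t_0)^{-1}\overline N\subset\Omega$.

For $t$ near $t_0$, the connected set $S_j(t)^{-1}(N\cap\Omega')$ lies in $O_j(t)$. Indeed, it contains a fixed point of $O_j(t_0)$, and a compact path in $O_j(t_0)$ from that point to $x_j$ remains in $O_j(t)$. By (15), $u'_{W'}$ then extends smoothly in space across $N\cap\partial\Omega'$.

If $N\cap\partial\Omega'\subset\Gamma'$, then $u'_{W'}$ vanishes at every point $y'$ of this set. Otherwise, fix a Lebesgue point $y'\in N\cap\partial\Omega'\setminus\Gamma'$ of the unit normal. Green's formula gives $n\cdot D'\nabla u'_{W'}=0$ at $y'$. In either case, with $y(t)=S_j(t)^{-1}y'\in\Omega$,
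$$\big(\ell(t)u_W\big)(y(t),t)=0. \tag{17}$$
Here $\ell(t)$ is the identity or a nonzero directional derivative. It is smooth in $t$ and independent of $W$.

In case (i), (17) holds for all continuations and all $t\ge t_0$ near $t_0$. Use the gusts (16), starting at $t_0$, along a path in $\Omega$ from an arbitrary point to $y(t_0)$. Lemma 3 gives $\ell(t_0)u(\cdot,t_0)=0$ on $\Omega$.

In case (ii), differentiate (17) in time and use the equation. By (R), the coefficient of $V$ vanishes, so (17) also holds with $u$ replaced by each $\partial_lu$. By induction it holds for every spatial derivative. Analyticity again gives $\ell(t_0)u(\cdot,t_0)=0$ on $\Omega$.

Both conclusions contradict the fact that the vectors $\nabla u(x_i,t_0)$ span $\mathbb R^d$. Hence $O_j(t_0)=\Omega$.

The argument also applies with the two models exchanged. The correspondence $W\leftrightarrow W'$ is invertible, the vectors $\nabla u'(x_i,t_0)$ span $\mathbb R^d$, and $V'$ inherits (R) on $J$. We conclude that $S_j(t_0)\Omega=\Omega'$.

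### Step 3: the matrix $M$ is the identity

We now have $u(\cdot,t_0)=u'(\cdot,t_0)\circ S_j(t_0)$ on $\Omega$ for every $j$. The map $S_0(t_0)^{-1}S_j(t_0)$ therefore preserves both $\Omega$ and $u(\cdot,t_0)$. It is the translation by
$$(M(t_0)^{-1}-I)(x_j-x_0).$$
A nonzero translation preserves neither a bounded domain nor a nonzero function in $L^2(\mathbb R^d)$, so these vectors vanish. Affine independence gives $M(t_0)=I$. This holds for all rational $t_0\in J$, so $M\equiv I$ and $\Omega'=\Omega$.

### Step 4: the coefficients and the wind

In case (ii), (3) and analyticity give $D'=D$, $f'=f$ and $b'+V'=b+V$ on $\Omega\times J$.

In case (i), we have $W'=W+c$ for $t\ge t_0$, where $c=b(x_0)-b'(x_0)$. By (15), $u_W=u'_{W'}$ on $\Omega$ for those times. Subtracting the two equations gives
$$\mathcal Bu_W+f-f'=0,$$
where
$$\mathcal B=\nabla\cdot\big((D-D')\nabla\big)-(b-b'-c)\cdot\nabla=\sum_\alpha\mathcal B_\alpha(x)\partial^\alpha .$$
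Fix $x\in\Omega$, and use the gusts (16), starting at $t_0$, along a path from $x_0$ to $x$. Lemma 3 gives
$$\sum_\alpha\mathcal B_\alpha(x)\,p_{0,\alpha}(t_0)+f(x)-f'(x)=0 .$$
This holds for all rational $t_0\in J$, and hence on $J$. By (F), all its coefficients vanish. Thus $D'=D$, $f'=f$ and $b=b'+c$, so $b'+V'=b+V$ on $\Omega\times J$.

In both cases the intervals $J$ have dense union in $[0,T]$. Continuity of $V$ and $V'$ completes the proof. ∎

## Appendix E Proof of Theorem 2

(i) Let $y(t)=(u(x_j,t))_{j=1}^d$. For a wind $Z$, let $G'_Z$ be the square matrix with rows $\nabla u'_Z(x_j,t)$, and let $g'_Z$ have entries $(A'u'_Z+f')(x_j,t)$. Both records start from zero, so it suffices to solve $\dot y=g'_Z-G'_ZZ$. We seek a fixed point of
$$(\mathcal TZ)(t)=\big(t^{-1}G'_Z(t)\big)^{-1}\,t^{-1}\big(g'_Z(t)-\dot y(t)\big).$$

By Lemma 2(a) and $f'(x_j)=f(x_j)$, uniformly for bounded $Z$,
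$$t^{-1}G'_Z=\big(\nabla f'(x_j)\big)_j+O(t),$$
$$t^{-1}(g'_Z-\dot y)=\big((A'f'-Af+V(t)\cdot\nabla f)(x_j)\big)_j+O(t).$$
Hence $\mathcal TZ=Z_0+O(t)$, where $Z_0$ is continuous, independent of $Z$, and bounded by some $R_0$ depending only on $R$, the models and the sensors.

For small $T_0$, the map $\mathcal T$ therefore preserves the closed ball of radius $R_0+1$ in $C([0,T_0];\mathbb R^d)$. By Lemma 2(b), its Lipschitz constant on this ball is $O(T_0^{1/2})$. Its fixed point is the required wind $V'$.

(ii) Let $S$ be an affine map that fixes the hyperplane pointwise and whose linear part $N$ has determinant $2$. Then $u'=u\circ S^{-1}$ has the same records. It solves (1) with
$$D'=N(D\circ S^{-1})N^\top,\qquad b'=N(b\circ S^{-1}),\qquad V'=NV,\qquad f'=f\circ S^{-1}.$$
Since $\|f'\|_{L^2}^2=2\|f\|_{L^2}^2$, we have $f'\ne f$. ∎
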